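# BATCHES AS OBJECTIVES: A PENALTY-FREE SAMPLE APPROXIMATION OF STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sample approximations of bilevel programs are usually stabilized by a penalty or a tolerance matched to the sampling error. We ask whether a multiobjective lower level can do this job by itself. We split the sample into $B$ batches and treat every batch average as a separate lower-level objective. Consider a smooth program on compact sets, with $n$ upper-level variables and a convex lower level in $m$ variables. We prove that, in the limit of large batches, the probability of losing even one feasible point is $O(B^{n+m-1}2^{-B})$. This bound assumes square-integrable, nondegenerate gradient noise. It also assumes that the expected lower-level objectives are either strongly convex, or analytic with semialgebraic constraint sets. The exponent $n+m-1$ is sharp and does not depend on the number of objectives. It can fail if the noise degenerates at a single feasible point. When no point is lost, all weak Pareto optimal solutions of the approximation are asymptotically correct.

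**Key words:** *stochastic multiobjective bilevel program, sample average approximation, batching, Wendel's formula, metric entropy*

**Mathematics Subject Classification:** *90C15, 90C29, 90C33, 60D05*

## 1 Introduction

A bilevel program describes a leader who acts in anticipation of a follower's response. If the follower has several objectives, the possible responses form a whole Pareto set [1]. Luo and Lin [11] introduced the stochastic multiobjective bilevel program (SMBLP)

$$\min\ \mathbf E[F(x,y,\xi)]\quad \text{s.t.}\quad x\in X,\ y\in S(x),\tag{1.1}$$

where $S(x)$ is the set of weak Pareto optimal solutions of

$$\min_y\ \mathbf E[f(x,y,\xi)]\quad\text{s.t.}\quad y\in Y.\tag{1.2}$$

Here $F$ has $p$ components and $f$ has $q$ components, each convex in $y$. We take $X\subset R^n$ and $Y\subset R^m$ nonempty and compact, with $Y$ convex.

Simply replacing expectations by sample averages can fail. Let $Y=[-1,1]$, $F=y^2$ and $f=\xi y$, with $\xi$ standard normal. Every $y$ is feasible and the solution is $0$. The sampled follower, however, accepts only an endpoint of $Y$, whatever the sample size. Sampling has *lost* feasible points.

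Three lines of work bear on this difficulty. The first uses penalties. Luo and Lin [11] penalize a sampled gap function, and Royset [13] gives a stable lifted formulation for much more general scalar bilevel programs. In both, the penalty factors must grow, but slowly relative to the approximation error. The second line enlarges a sampled solution set to a confidence set, using a threshold obtained from subsampling, concentration bounds or sample splitting [2, 15, 16]. The third avoids thresholds by taking the hull of estimates computed on subsamples. It goes back to Hartigan [5] and was developed in the HulC method [10, 7]. It covers one fixed parameter and requires control of the median bias of the estimates.

The model (1.1)–(1.2) suggests another possibility, since its follower may have any number of objectives. *Can the penalty be replaced by additional sampled objectives, and how many are needed?* We split the sample into $B$ batches and give the follower all $qB$ batch averages as objectives. A multiobjective leader has a whole set of solutions, so covering one point is not enough. We therefore study the probability $\beta(B)$ of losing any feasible point at all, in the limit of large batches.

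Our main result is

$$\beta(B)\le C\,B^{\,n+m-1}\,2^{-B},\tag{1.3}$$

where $C$ depends on the problem but not on $B$. It holds under smoothness and moment conditions like those of [11], nondegenerate gradient noise, and either strong convexity or a tameness condition such as analyticity. In the tame case the scalarized lower-level problems may have many solutions.

A point $(x,y)$ is lost through a descent direction $u$, and a direct count of the triples $(x,y,u)$ gives the exponent $n+2m-1$. The saving of $m$ comes from a duality: every dimension that the follower's Pareto set gains through the weights is removed from the set of dangerous directions. We also show that (1.3) is sharp, and that drawing the $B$ subsamples independently, as in the bootstrap, does not improve it. To our knowledge, neither this approximation of (1.1) nor the bound (1.3) has appeared before.

Section 2 presents the method and a deterministic error estimate. Section 3 proves (1.3), Section 4 treats its sharpness, and Section 5 concludes.

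We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $R^m$, and $\Lambda$ for the unit simplex of $R^q$. The positive constants $c,C$ may change from line to line. Put

$$W(B,d):=2^{1-B}\sum_{i=0}^{d-1}\binom{B-1}{i},$$

which has order $B^{d-1}2^{-B}$ for fixed $d\ge1$. Wendel's theorem [19] concerns $B$ independent symmetric random vectors in $R^d$ whose laws give no mass to linear hyperplanes. It states that their convex hull misses the origin with probability $W(B,d)$.

## 2 Batch-Based Approximation Method

Assumptions (A1)–(A2) of Section 3 are in force throughout. They allow differentiation under the expectation, and they make

$$\Phi(x,y):=\mathbf E[F(x,y,\xi)],\qquad g_j(x,y):=\mathbf E[\nabla_yf_j(x,y,\xi)]$$

continuously differentiable and Lipschitz. By convexity, the following are equivalent for $y\in Y$ (see [11, Section 2]):

- $y\in S(x)$;
- no $z\in Y$ satisfies $(z-y)^Tg_j(x,y)<0$ for all $j$;
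- the following set of weights is nonempty:

$$\Lambda(x,y):=\Big\{\lambda\in\Lambda\ \Big|\ (z-y)^T\sum_j\lambda_jg_j(x,y)\ge0\ \ \forall z\in Y\Big\}.\tag{2.1}$$

In particular, the feasible region $\mathcal G:=\{(x,y)\mid x\in X,\ y\in S(x)\}$ is nonempty and compact.

Take $N=Bk$ independent samples of $\xi$ and divide them into disjoint batches $I_1,\dots,I_B$ of size $k$. Define

$$F^k:=\frac1N\sum_{i=1}^NF(\cdot,\cdot,\xi^i),\qquad f_{jb}:=\frac1k\sum_{i\in I_b}f_j(\cdot,\cdot,\xi^i),\qquad g_{jb}:=\nabla_yf_{jb}.$$

Let $S^k(x)$ be the weak Pareto set over $Y$ of the $qB$ convex objectives $f_{jb}(x,\cdot)$. Our approximation problem is

$$\min\ F^k(x,y)\quad\text{s.t.}\quad x\in X,\ y\in S^k(x).\tag{2.2}$$

This is again a multiobjective bilevel program with a convex lower level, and its only parameter is $B$. The three equivalent conditions apply to it, with weights indexed by the pairs $(j,b)$. We denote its feasible region by $\mathcal G^k$ and set

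$$\beta(B):=\limsup_{k\to\infty}P(\mathcal G\not\subset\mathcal G^k).$$

To measure errors, we use the regularized gap function [4, 11] and its modulus:

$$h(x,y,\lambda):=\max_{z\in Y}\Big\{(y-z)^T\sum_j\lambda_jg_j(x,y)-\tfrac12\|y-z\|^2\Big\},$$

$$\omega(t):=\max\big\{\operatorname{dist}((x,y),\mathcal G)\ \big|\ (x,y,\lambda)\in X\times Y\times\Lambda,\ h(x,y,\lambda)\le t^2/2\big\}.$$

The function $h$ is continuous and nonnegative, and it vanishes exactly when $\lambda\in\Lambda(x,y)$. Hence $\omega(t)\to0$ as $t\downarrow0$, by compactness. Let

$$\Delta_k:=\max_{j,b}\max_{X\times Y}\|g_{jb}-g_j\|,\qquad \Delta_k':=\max_i\max_{X\times Y}|F_i^k-\Phi_i|.$$

Let $L$ be a common Lipschitz constant of the $\Phi_i$. Finally, let $\mathcal O$ and $\mathcal O^k$ be the sets of weak Pareto optimal solutions of (1.1) and (2.2).

**Theorem 2.1.** *Let* (A1)–(A2) *hold. Every point of $\mathcal G^k$ lies within $\omega(\Delta_k)$ of $\mathcal G$. If $\mathcal G\subset\mathcal G^k$, then also*

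$$\max_{s'\in\mathcal G}\min_i\big(\Phi_i(s)-\Phi_i(s')\big)\le2\Delta_k'\qquad\forall s\in\mathcal O^k,\tag{2.3}$$

$$\max_{s'\in\mathcal G^k}\min_i\big(F^k_i(s)-F^k_i(s')\big)\le2\Delta_k'+L\omega(\Delta_k)\qquad\forall s\in\mathcal O.\tag{2.4}$$

*Proof.* Let $(x,y)\in\mathcal G^k$ have weights $\lambda_{jb}$, and put $\lambda_j:=\sum_b\lambda_{jb}$. Then $(y-z)^T\sum_j\lambda_jg_j(x,y)\le\Delta_k\|y-z\|$ for all $z\in Y$. Thus $h(x,y,\lambda)\le\Delta_k^2/2$, which gives the first claim.

If $s\in\mathcal O^k$ and $s'\in\mathcal G\subset\mathcal G^k$, then $F_i^k(s)\le F_i^k(s')$ for some $i$. This gives (2.3). If $s\in\mathcal O$ and $s'\in\mathcal G^k$, choose $s''\in\mathcal G$ within $\omega(\Delta_k)$ of $s'$. Then $\Phi_i(s)\le\Phi_i(s'')$ for some $i$, which gives (2.4). □

## 3 Convergence Analysis of Feasible Regions and Weak Pareto Optimal Solutions

By Theorem 2.1, the main task is to estimate $\beta(B)$. We use the following assumptions.

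**(A1)** There is a bounded open convex set $U\supset X\times Y$ on which, for every $\xi$, $F(\cdot,\cdot,\xi)$ is $C^1$ and each $f_j(\cdot,\cdot,\xi)$ is $C^2$ and convex in $y$. The functions are measurable in $\xi$.

**(A2)** There are $\varrho\in(0,1]$ and a function $\mathcal K$ with $\mathbf E[\mathcal K^2(\xi)]<\infty$ such that, on $U$, the functions and derivatives in (A1) are bounded by $\mathcal K(\xi)$, and each $\nabla^2_{xy}f_j$ is $\varrho$-Hölder with constant $\mathcal K(\xi)$.

**(A3)** For each $j$ and each $(x,y)\in\mathcal G$, the covariance matrix of $\nabla_yf_j(x,y,\xi)$ is nonsingular.

**(A4)** At least one of the following holds:

- (a) $X$, $Y$ and the restrictions of the $g_j$ to $X\times Y$ are definable in an o-minimal structure on the real field;
- (b) the functions $\mathbf E[f_j(x,\cdot,\xi)]$, $x\in X$, are strongly convex on $Y$ with a common modulus $\mu>0$.

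**Remark 3.1.** Conditions (A1)–(A2) are essentially the first two assumptions of [11], imposed on a neighborhood of $X\times Y$. Condition (A3) places no restriction on the correlation between different objectives. Condition (A4)(a) holds if $X,Y$ are semialgebraic and the $\mathbf E[f_j]$ are real analytic on $U$ [3]. This includes linear and convex quadratic lower levels with random coefficients.

Put $Z^k_{jb}:=\sqrt k\,(g_{jb}-g_j)$.

**Lemma 3.2.** *Let* (A1)–(A2) *hold and fix $B$. Then $\Delta_k$ and $\Delta_k'$ are $O_p(k^{-1/2})$. Moreover, $(Z^k_{jb})_{j,b}$ converges in distribution, in the uniform norm on $X\times Y$, to a centered Gaussian family $(Z_{jb})_{j,b}$ with the following properties.*

(i) *The $B$ groups $(Z_{1b},\dots,Z_{qb})$ are independent, and each has the covariance function of $(\nabla_yf_1,\dots,\nabla_yf_q)$.*

(ii) *Each $Z_{jb}$ is Lipschitz. Its uniform norm and Lipschitz constant are square integrable.*

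(iii) *With probability one, $Z_{jb}(x,y)=Z_{jb}(x,y')$ whenever $g_j(x,y)=g_j(x,y')$.*

*Proof.* By the Jain–Marcus theorem [8], a random function on a compact Euclidean set satisfies the central limit theorem in the uniform norm if its uniform norm and a Hölder constant are square integrable. Apply this on $\operatorname{conv}(X)\times Y$ to $F$, the $\nabla_yf_j$ and their Jacobians jointly. We obtain the rates, the convergence and (i).

The Lipschitz constant of $Z^k_{jb}$ is at most the uniform norm of its Jacobian. This inequality is a closed condition, so it passes to the limit. Norms of Gaussian random elements have all moments by Fernique's theorem, and (ii) follows.

For (iii), we adapt Mangasarian's observation [12] that the gradient of a convex function is constant on its solution set. Let $g_j(x,y)=g_j(x,y')$ and $v:=y-y'$. Then

$$\mathbf E\int_0^1v^T\nabla_y^2f_j(x,y'+tv,\xi)\,v\,dt=0.$$

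The Hessians are positive semidefinite, so almost surely they annihilate $v$ along the whole segment. Hence $\nabla_yf_j(x,y,\xi)=\nabla_yf_j(x,y',\xi)$ almost surely, and $Z_{jb}(x,y)-Z_{jb}(x,y')$ has zero covariance. Apply this to a countable dense subset of the triples $(x,y,y')$ in question and use continuity. □

We first record two bounds that contain no unknown constant and need neither (A3) nor (A4). Part (i) applies the hull argument of [10] to gradients instead of estimates, as is done for one variable in [9].

**Proposition 3.3.** *Let* (A1)–(A2) *hold.*

(i) *For each fixed $s\in\mathcal G$, we have $\limsup_kP(s\notin\mathcal G^k)\le W(B,m)$.*

(ii) *If all $f_j(\cdot,\cdot,\xi)$ are polynomials of degree at most $D$ and $B\ge\nu:=n+2m$, then $\beta(B)\le q\,(4eDB/\nu)^\nu\,2^{-B}$.*

*Proof.* (i) Take $\lambda\in\Lambda(s)$ and put $V_b:=\sum_j\lambda_jZ^k_{jb}(s)$. If $0=\sum_b\gamma_bV_b$ is a convex combination, then $\sum_{j,b}\lambda_j\gamma_bg_{jb}(s)=\sum_j\lambda_jg_j(s)$, so $s\in\mathcal G^k$.

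The $V_b$ lie almost surely in the range of their covariance matrix, which has some dimension $l\le m$. The case $l=0$ is trivial. Otherwise, work in this subspace. The condition that $0$ be interior to the hull is open. Under the limiting Gaussian law it has probability $1-W(B,l)\ge1-W(B,m)$, since $0$ is almost surely not a boundary point. The portmanteau theorem gives (i).

(ii) If $(x,y)\in\mathcal G\setminus\mathcal G^k$, there is $u\in Y-y$ with $u^Tg_{jb}(x,y)<0$ for all $j,b$. Some $j$ has $u^Tg_j(x,y)\ge0$. For this $j$, the $B$ polynomials $(x,y,u)\mapsto u^TZ^k_{jb}(x,y)$ are simultaneously negative at a point of $R^\nu$.

This is a semialgebraic condition on their coefficient vectors, which lie in the range of their covariance matrix. Its relative boundary is therefore null for the Gaussian limit, and its probability converges to the Gaussian one. In the limit, symmetry makes each of the $2^B$ strict sign patterns equally likely to occur. By Warren's theorem [18], $B\ge\nu$ polynomials of degree at most $D$ in $\nu$ variables realize at most $(4eDB/\nu)^\nu$ strict sign patterns. Summing over $j$ proves (ii). □

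We turn to the sharp estimate. The next lemma says that a ball of radius $1/B$ costs only a constant factor more than a single point.

**Lemma 3.4.** *Let* (A1)–(A3) *hold. For $t=(x,y,u)\in\mathcal G\times\mathbb S$, put $V(t):=u^TZ_{jb}(x,y)$. There is a constant $C$, independent of $B$, such that for all $t_0\in\mathcal G\times\mathbb S$ and $r>0$,*

$$P\big(V(t)\le0\text{ for some }t\in\mathcal G\times\mathbb S\text{ with }\|t-t_0\|\le r\big)\le\tfrac12+Cr.$$

*Proof.* By (A3) and compactness, the standard deviation $\sigma_0$ of $V(t_0)$ is at least some $\sigma>0$ independent of $t_0$. Let $\ell<\infty$ be the $L^2$ norm of the Lipschitz constant of $V$. Write

$$V(t)=a(t)V(t_0)+R(t),\qquad a(t):=\mathbf E[V(t)V(t_0)]/\sigma_0^2.$$

The Gaussian process $R$ is independent of $V(t_0)$. On the ball we have $|a(t)-1|\le r\ell/\sigma_0$. Hence the supremum $R^*$ of $|R|$ over the ball satisfies $\mathbf E[R^*]\le2r\ell$.

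If $r\ell\le\sigma/2$, then $a(t)\ge1/2$, so the event implies $V(t_0)\le2R^*$. By independence, its probability is at most $\frac12+4r\ell/(\sigma\sqrt{2\pi})$. For larger $r$ the claim is trivial once $C\ge\ell/\sigma$. □

The directions that can cause a loss in the limit are collected in the sets

$$T_j:=\big\{(x,y,u)\in\mathcal G\times\mathbb S\ \big|\ \exists\lambda\in\Lambda(x,y):\ \lambda_j>0,\ \ \lambda_i\,u^Tg_i(x,y)=0\ \ \forall i\big\}.$$

The following lemma is the key step.

**Lemma 3.5.** *Let* (A1), (A2) *and* (A4) *hold. For each $j$ there is a set $R_j\subset T_j$ with the following properties.*

(i) *For every $(x,y,u)\in T_j$ there is $(x,y',u)\in R_j$ with $g_j(x,y')=g_j(x,y)$.*

(ii) *For all $r\in(0,1]$, the set $R_j$ is covered by $Cr^{-(n+m-1)}$ balls of radius $r$.*

*Proof. Case (a).* We use the following standard facts about definable sets and maps [3].

- A definable set is a finite union of definable $C^1$ manifolds.
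- The image of a definable $C^1$ map has dimension at most its maximal rank.
- Definable surjections have definable sections, and definable bijections preserve dimension.

We also use that a bounded definable set of dimension $d$ is covered by $O(r^{-d})$ balls of radius $r$ [20, Chapter 5].

For an index set $J\ni j$, let

$$M_J:=\{(x,y,\lambda,u)\in\mathcal G\times\Lambda\times R^m\mid\lambda\in\Lambda(x,y),\ \operatorname{supp}\lambda=J,\ u^Tg_i(x,y)=0\ \ \forall i\in J\},$$

and let $\pi(x,y,\lambda,u):=(x,g_j(x,y),u)$. We claim that $\pi$ has rank at most $n+m$ on every $C^1$ manifold contained in $M_J$.

Fix a point of such a manifold. At this point put $E:=\operatorname{span}\{g_i\mid i\in J\}$ and $H_i:=\nabla_yg_i$, which is positive semidefinite. Consider the tangent vectors $(\dot x,\dot y,\dot\lambda,\dot u)$ with

$$\dot x=0,\qquad\dot y\perp E,\qquad\dot u\in E.\tag{3.1}$$

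They form a subspace of codimension at most $n+\dim E+(m-\dim E)=n+m$. It suffices to show that $d\pi$ vanishes on it.

Along any curve in $M_J$, the vector $-\sum_i\lambda_ig_i(x,y)$ is normal to $Y$ at $y$. The normal cone map is monotone, so differentiation with $\dot x=0$ gives

$$\dot y^T\sum_{i\in J}\big(\dot\lambda_ig_i+\lambda_iH_i\dot y\big)\le0.$$

Since $\dot y\perp E$, this forces $H_i\dot y=0$ for all $i\in J$. Differentiating $u^Tg_i=0$ now gives $\dot u^Tg_i=0$ for $i\in J$. Together with $\dot u\in E$, this yields $\dot u=0$. Thus $d\pi$ sends the tangent vector to $(0,H_j\dot y,\dot u)=0$, which proves the claim.

Consequently, $\bigcup_{J\ni j}\pi(M_J)$ has dimension at most $n+m$. It is invariant under positive scaling of $u$, so its part with $\|u\|=1$ has dimension at most $n+m-1$. That part is the image of $T_j$ under $(x,y,u)\mapsto(x,g_j(x,y),u)$. Let $R_j$ be the range of a definable section of this map. Then $R_j$ satisfies (i), is bounded, and has dimension at most $n+m-1$, which gives (ii).

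*Case (b).* We take $R_j=T_j$. Cover $X$ by $Cr^{-n}$ subsets of diameter at most $r$. Fix one of them, $X_0$, and a point $x_0\in X_0$. After rescaling $r$, it suffices to cover the pairs $(y,u)$ that occur in $T_j$ with $x\in X_0$ by $Cr^{-(m-1)}$ balls of radius $Cr$.

Let $y(\lambda)$ minimize $\sum_i\lambda_i\mathbf E[f_i(x_0,\cdot,\xi)]$ over $Y$. For $\lambda\in\Lambda$ with support $J$, let $L_J$ be the space of vectors supported on $J$ whose entries sum to zero. Define

$$A_\lambda:L_J\to R^m,\quad A_\lambda\delta:=\sum_i\delta_ig_i(x_0,y(\lambda)),\qquad Q_\lambda:=\{\delta\in L_J\mid\|\delta\|\le1,\ \|A_\lambda\delta\|\le r\}.$$

Adding the two variational inequalities and using strong convexity gives

$$\|y(\lambda+\delta)-y(\lambda)\|\le\|A_\lambda\delta\|/\mu\qquad\text{if }\delta\in L_J,\ \lambda+\delta\in\Lambda.\tag{3.2}$$

Put $\Pi_\lambda:=\prod_i\min\{1,r/s_i\}$, where the $s_i$ are the nonzero singular values of $A_\lambda$. Since $A_\lambda$ and $A_\lambda^T$ have the same nonzero singular values, for any fixed $C'$ we have

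$$\operatorname{vol}Q_\lambda\ge c\,\Pi_\lambda,\qquad\operatorname{vol}\{v\in R^m\mid\|v\|\le2,\ \|A_\lambda^Tv\|\le C'r\}\le C\,\Pi_\lambda.\tag{3.3}$$

The first volume is taken in $L_J$ and equals one if $L_J=\{0\}$.

Call $\lambda$ *central* if $\lambda+Q_\lambda\subset\Lambda$. The vertices of $\Lambda$ are central. If $\lambda$ is not central, then $\lambda+Q_\lambda$ contains a point of $\Lambda$ with smaller support. By iteration and (3.2), every $\lambda$ admits a central $\lambda'$ with $\operatorname{supp}\lambda'\subset\operatorname{supp}\lambda$ and $\|y(\lambda')-y(\lambda)\|\le qr/\mu$.

For each $J$, choose a maximal family of central weights with support $J$ whose points $y(\lambda)$ are more than $2r/\mu$ apart. By (3.2), the corresponding sets $\lambda+Q_\lambda$ are disjoint subsets of one face of $\Lambda$. If $\mathcal N$ denotes the union of these families, then (3.3) gives

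$$\sum_{\lambda\in\mathcal N}\Pi_\lambda\le C.\tag{3.4}$$

Now let $(x,y,u)\in T_j$ with $x\in X_0$, and let $\bar\lambda$ be its weight. Strong convexity gives $\|y-y(\bar\lambda)\|\le Cr$. Hence $\|y-y(\lambda)\|\le Cr$ for some $\lambda\in\mathcal N$ with $\operatorname{supp}\lambda\subset\operatorname{supp}\bar\lambda$. Since $u^Tg_i(x,y)=0$ on this support, $\|A_\lambda^Tu\|\le Cr$.

For fixed $\lambda$, take an $r$-separated family of unit vectors $u$ satisfying the last inequality. The tubes $\{tu+w\mid\frac12\le t\le1,\ \|w\|\le r/8\}$ are disjoint. Each has volume at least $cr^{m-1}$ and lies in the second set of (3.3), for a suitable $C'$. The family therefore has at most $C\Pi_\lambda r^{-(m-1)}$ members. Summing over $\mathcal N$ and using (3.4) completes the proof. □

We can now prove the main result.

**Theorem 3.6.** *Suppose that* (A1)–(A4) *hold. There is a constant $C$, depending only on the problem, such that*

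$$\beta(B)\le C\,B^{\,n+m-1}2^{-B}\qquad\text{for all }B\ge1.$$

*Under* (A1)–(A3) *alone, the bound holds with exponent $n+2m-1$.*

*Proof.* The event $\mathcal G\not\subset\mathcal G^k$ says that there are $(x,y)\in\mathcal G$ and $z\in Y$ with

$$(z-y)^T\big(\sqrt k\,g_j+Z^k_{jb}\big)(x,y)<0\qquad\forall j,b.\tag{3.5}$$

This is an open condition on $(Z^k_{jb})$. By Lemma 3.2 and Skorokhod's representation theorem, we may assume that $Z^k_{jb}\to Z_{jb}$ uniformly with probability one. By Fatou's lemma, $\beta(B)$ is at most the probability that (3.5) is solvable for infinitely many $k$.

Fix such an outcome, with solutions $(x^k,y^k,z^k)$. Put $u^k:=(z^k-y^k)/\|z^k-y^k\|$ and choose $\lambda^k\in\Lambda(x^k,y^k)$. Along a subsequence, $(x^k,y^k,\lambda^k,u^k)\to(x,y,\lambda,u)$ with $\lambda\in\Lambda(x,y)$, and

$$M_i^k:=\max_b\,(u^k)^TZ^k_{ib}(x^k,y^k)\ \longrightarrow\ M_i:=\max_b\,u^TZ_{ib}(x,y).$$

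From (3.5) and (2.1),

$$(u^k)^Tg_i(x^k,y^k)<-M_i^k/\sqrt k\quad\forall i,\qquad\sum_i\lambda_i^k\,(u^k)^Tg_i(x^k,y^k)\ge0.\tag{3.6}$$

In the limit, $u^Tg_i(x,y)\le0$ for all $i$, while the $\lambda$-weighted sum is nonnegative. Hence $\lambda_iu^Tg_i(x,y)=0$ for all $i$.

Relations (3.6) also give $\sum_i\lambda_i^kM_i^k<0$, so $\sum_i\lambda_iM_i\le0$. Thus some $j$ has $\lambda_j>0$ and $M_j\le0$. In other words,

$$(x,y,u)\in T_j,\qquad u^TZ_{jb}(x,y)\le0\quad(b=1,\dots,B).\tag{3.7}$$

By Lemmas 3.2(iii) and 3.5(i), we may take $(x,y,u)\in R_j$ in (3.7). Cover $R_j$ by $CB^{n+m-1}$ balls of radius $1/B$ centered in $R_j$. The fields $Z_{j1},\dots,Z_{jB}$ are independent, so Lemma 3.4 and a union bound over $j$ and the balls give

$$\beta(B)\le qCB^{n+m-1}\Big(\frac12+\frac CB\Big)^B\le qCe^{2C}B^{n+m-1}2^{-B}.$$

Without (A4), cover all of $\mathcal G\times\mathbb S$ by $CB^{n+2m-1}$ such balls instead. □

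**Corollary 3.7.** *Let* (A1)–(A4) *hold, and fix $B$ and $\varepsilon>0$. As $k\to\infty$, the following hold simultaneously with probability at least $1-CB^{n+m-1}2^{-B}-o(1)$:*

- *$\mathcal G\subset\mathcal G^k$, and every point of $\mathcal G^k$ is within $\varepsilon$ of $\mathcal G$;*
- *the estimates* (2.3)–(2.4) *are valid;*
- *every point of $\mathcal O^k$ is within $\varepsilon$ of $\mathcal O$.*

*If $\omega(t)=O(t^\theta)$ for some $\theta\in(0,1]$, all error terms in Theorem 2.1 are $O_p(N^{-\theta/2})$.*

*Proof.* The left side of (2.3) is continuous in $s$, and on $\mathcal G$ it is nonpositive exactly on $\mathcal O$. By compactness, $s$ is within $\varepsilon$ of $\mathcal O$ once this quantity and $\operatorname{dist}(s,\mathcal G)$ are below a small enough positive number. Now combine Theorem 2.1, Lemma 3.2 and Theorem 3.6. □

The method attains this rate without knowing $\theta$ or the size of the noise.

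## 4 Sharpness Analysis of the Number of Batches

In this section we compare batching with other ways of forming $B$ averages, and we show that (A3) cannot be omitted.

**Definition 4.1.** A *reweighting scheme* consists of $B$ probability vectors $w^1,\dots,w^B\in R^N$, possibly random but independent of the sample. Its feasible region $\mathcal G^w$ is defined as in (2.2), with the lower-level objectives $\sum_iw_i^bf_j(\cdot,\cdot,\xi^i)$. It is an *independent resampling scheme* if the $w^b$ are independent and identically distributed.

Disjoint and overlapping batches are reweighting schemes. The bootstrap and random subsampling are independent resampling schemes.

Let $X=[-1,1]^n$ and $Y=[-1,1]^m$, and let $\xi=(\zeta,\eta)\in R^m\times R^n$ be standard normal. Take any deterministic polynomial $F$, any $\kappa\ge0$, and

$$f_j(x,y,\xi):=\kappa\|y\|^2+\zeta^Ty+(\eta^Tx)\,y_1\qquad(j=1,\dots,q).\tag{4.1}$$

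This problem satisfies (A1)–(A3) and (A4)(a). It also satisfies (A4)(b) if $\kappa>0$.

**Theorem 4.2.** *For problem* (4.1) *and every sample size, the following hold.*

(i) *For disjoint batches and for every independent resampling scheme,*

$$P(\mathcal G\not\subset\mathcal G^w)\ge\frac{W(B,n+m)}{n+1}.$$

(ii) *For every reweighting scheme, $P(\mathcal G\not\subset\mathcal G^w)\ge2^{1-B}$.*

*Proof.* Put $d:=n+m$ and $G_b:=\sum_iw_i^b\xi^i\in R^d$. We have $X\times\{0\}\subset\mathcal G$. At $(x,0)$, the derivative of the $b$th sampled objective in direction $u$ is $(u,u_1x)^TG_b$. The vectors $(u,u_1x)$ fill the cone

$$\mathcal C:=\{(u,v)\in R^m\times R^n\mid\|v\|_\infty\le|u_1|\}.$$

So a point is lost whenever some vector of $\mathcal C$ has negative inner product with every $G_b$.

A standard normal vector lies in $\mathcal C$ with probability $1/(n+1)$. The joint law of the $G_b$ is invariant under a common orthogonal transformation. If $0\notin\operatorname{conv}\{G_b\}$, some vector has negative inner product with every $G_b$. A uniformly random orthogonal transformation moves this vector into $\mathcal C$ with probability $1/(n+1)$. Hence

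$$P(\mathcal G\not\subset\mathcal G^w)\ge\frac1{n+1}\,P\big(0\notin\operatorname{conv}\{G_1,\dots,G_B\}\big).\tag{4.2}$$

For disjoint batches, (i) now follows from Wendel's theorem.

For independent resampling we use the inequality of Wagner and Welzl [17], in the form of [6, Theorem 8]. It concerns independent identically distributed vectors in $R^d$ such that the hull of $d$ of them almost surely misses $0$. It states that the hull of $B$ of them misses $0$ with probability at least $W(B,d)$.

Given the weights, the Gaussian matrix $(\xi^1,\dots,\xi^N)$ is almost surely injective on the span of any $d$ weight vectors. Convex combinations of probability vectors are nonzero, so the hull of their images almost surely misses $0$. By Fubini's theorem, the hypothesis holds conditionally on almost every sample. Given the sample, the $G_b$ are independent and identically distributed. Thus (4.2) gives (i).

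For (ii), condition on the weights. The first coordinates of the $G_b$ are centered Gaussian variables with positive variances and nonnegative correlations. By Slepian's inequality [14], they are all positive with probability at least $2^{-B}$, and likewise all negative. In either case $(0,0)$ is lost. □

**Remark 4.3.** Under (A1)–(A4), Theorem 3.6 gives $\beta(B)\le\delta$ with

$$B=\log_2\frac1\delta+(n+m-1)\log_2\log_2\frac1\delta+O(1)\qquad(\delta\downarrow0),$$

where the $O(1)$ term depends on the problem. On problem (4.1), both displayed terms are necessary for batching and for independent resampling. The first term is necessary for every reweighting scheme. For $\kappa=0$ the law of $\mathcal G^k$ does not depend on $k$, so the lost part of the feasible region does not shrink as the sample grows.

**Theorem 4.4.** *Let $n=1$ and $q=m\ge3$. There is a problem that satisfies* (A1), (A2) *and both parts of* (A4)*, and violates* (A3) *at only one point of $\mathcal G$, for which $\beta(B)\ge cB^{2m-2}2^{-B}$. In particular,* (1.3) *fails for this problem.*

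*Proof.* Write $y=(y',y_m)$. Choose $a_1,\dots,a_m\in R^{m-1}$ whose convex hull $A$ contains the unit ball. Let $X=[0,1]$, and let $Y$ be a cube with $A\times\{0\}$ in its interior. Let $\xi=(\xi_1,\xi_2,\xi_3)\in R^{m-1}\times R^{m-1}\times R$ be uniform on the unit sphere. Take $F=0$ and

$$f_j:=\|y'-xa_j\|^2+y_m^2+\xi_1^Ty'+y_m(\xi_2^Ty'+\xi_3x).$$

The Hessians in $y$ have eigenvalues at least one, and $S(x)=xA\times\{0\}$. On $\mathcal G$, the covariance matrix in (A3) is a positive multiple of $\operatorname{diag}(I,\|y'\|^2+x^2)$. It is singular only at the origin.

Let $\bar\xi_b$ denote the batch means. Suppose that $v=(v_1,v_2,v_3)$ satisfies $\|v_2\|\le v_3$ and $v^T\bar\xi_b<0$ for all $b$. For small $t>0$, the point with $x=tv_3$ and $y=(tv_2,0)$ belongs to $\mathcal G$, and $y$ is interior to $Y$. With $u=(tv_1,1)$,

$$u^Tg_{jb}(x,y)=t\,v^T\bar\xi_b+2t^2v_1^T(v_2-v_3a_j)<0\qquad\forall j,b,$$

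so this point is lost.

The $\bar\xi_b$ are independent, rotation invariant and almost surely nonzero. The cone $\{\|v_2\|\le v_3\}$ has nonempty interior in $R^{2m-1}$. The argument for (4.2) therefore gives $\beta(B)\ge cW(B,2m-1)$. Finally, $2m-2>m=n+m-1$. □

## 5 Conclusions

Treating batch averages as separate lower-level objectives approximates the SMBLP by a program of the same kind, with no penalty and no tolerance. Under (A1)–(A4), the limiting probability of losing any feasible point is $O(B^{n+m-1}2^{-B})$, and this order is attained. Up to a problem-dependent constant, keeping the entire feasible region thus costs no more than covering one point in dimension $n+m$ by Wendel's formula, whatever the number of objectives. The upper bounds let the batch size tend to infinity with $B$ fixed. We have not obtained a finite-sample version of Theorem 3.6, and we do not know whether its sharp exponent holds without (A4).

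## References

[1] H. Bonnel and J. Morgan, Semivectorial bilevel optimization problem: Penalty approach, *J. Optim. Theory Appl.* 131 (2006) 365–382.

[2] V. Chernozhukov, H. Hong and E. Tamer, Estimation and confidence regions for parameter sets in econometric models, *Econometrica* 75 (2007) 1243–1284.

[3] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[4] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992) 99–110.

[5] J.A. Hartigan, Using subsample values as typical values, *J. Amer. Statist. Assoc.* 64 (1969) 1303–1317.

[6] S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, *Probab. Theory Related Fields* 185 (2023) 705–746; numbering as in arXiv:2101.04250.

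[7] A. Jain and A.K. Kuchibhotla, Rectangular hull confidence regions for multivariate parameters, arXiv:2311.16598.

[8] N.C. Jain and M.B. Marcus, Central limit theorems for $C(S)$-valued random variables, *J. Funct. Anal.* 19 (1975) 216–231.

[9] A.K. Kuchibhotla, Median bias of M-estimators, preprint, 2021.

[10] A.K. Kuchibhotla, S. Balakrishnan and L. Wasserman, The HulC: Confidence regions from convex hulls, *J. R. Stat. Soc. Ser. B* 86 (2024) 586–622.

[11] M. Luo and G.-H. Lin, Sample average approximation and penalty method for a class of stochastic multiobjective bilevel programs, *Pac. J. Optim.* 18 (2022) 737–754.

[12] O.L. Mangasarian, A simple characterization of solution sets of convex programs, *Oper. Res. Lett.* 7 (1988) 21–26.

[13] J.O. Royset, On stability in optimistic bilevel optimization, arXiv:2408.13323.

[14] D. Slepian, The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.* 41 (1962) 463–501.

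[15] K. Takatsu and A.K. Kuchibhotla, Honest inference for stochastic optimization, arXiv:2501.07772.

[16] S. Vogel, Universal confidence sets for solutions of optimization problems, *SIAM J. Optim.* 19 (2008) 1467–1488.

[17] U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem, *Discrete Comput. Geom.* 26 (2001) 205–219.

[18] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968) 167–178.

[19] J.G. Wendel, A problem in geometric probability, *Math. Scand.* 11 (1962) 109–111.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
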